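# A SHORT PROOF OF YOSHIDA'S THEOREM ON THE VALUE ITERATION FOR CONTROLLED DIFFUSIONS WITH STOPPING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshida's theorem concerns control and stopping of a uniformly nondegenerate diffusion with bounded continuous coefficients and bounded discounted rewards. It says that a value iteration converges to the optimal reward under two assumptions: (I) the optimal stopping reward of every Borel Markov control is of class $C_b^{1,2}$, and (II) the derivatives of the iterates are locally uniformly bounded.

We prove the theorem by showing that (I) alone makes every control optimal. In a separate complement we keep (II) and obtain convergence when smoothness is required only for the controls occurring in the iteration.

## 0. Introduction

Yoshida [12, Theorem 1] established the convergence of an iteration of Howard's type for controlled diffusions with stopping. His proof shows that the iterates increase, extracts weakly convergent derivatives, estimates exit times from level sets of the Bellman residual, and passes to the limit. We know of no other proof of that theorem. For problems without optimal stopping, Jacka and Mijatović [2] use regularity and compactness of the policies, and Kerimkulov, Šiška and Szpruch [3] treat drift control by backward equations. The closest recent argument is due to Miao [8], who makes the residual vanish in measure by a growth estimate of Krylov–Safonov type; see also Wang and Zhou [11].

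Our proof needs no monotonicity, no compactness and no growth estimate. We construct one control which mixes all the actions so finely that a smooth solution of its free boundary problem solves the free boundary problem of every control. Hence every iterate already equals the optimal reward. This proves the theorem without Assumption (II), and it also reveals how restrictive Assumption (I) is. The construction adapts the classical one of a set which splits countably many sets of positive measure (Kirk [4], Rudin [9]). Besides Itô's formula and Lebesgue's differentiation theorem, we quote two standard facts about a single diffusion, (2) and (4) below. Both are also taken from the literature in [12].

Sections 1 and 2 treat a fixed control. Section 3 gives the mixing control and completes the proof of the theorem. The remaining sections are complements: Section 4 reads off Bellman's equation, and Section 5 weakens Assumption (I).

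## 1. Controlled Diffusion Processes

Put $E=R_+\times R^d$, with points $z=(s,x)$. The notation $|\cdot|$ for sets and the words "a.e." refer to Lebesgue measure on $E$. The action space $G$ is compact and metric, and $U$ is the set of Borel maps $u:E\to G$, called controls. The coefficients $\sigma$ and $b$ are bounded and continuous on $G\times E$, and $(\sigma\xi,\xi)\ge\delta|\xi|^2$ for some $\delta>0$ and all $\xi\in R^d$. Thus $a=\sigma\sigma^*\ge\delta^2I$.

As in [12], each $u\in U$ is associated with a measurable strong Markov family of continuous processes $Z_t=(t,X_t)$, $t\ge s$, with expectations $E^{u,z}$, such that

$$X_t=x+\int_s^t\sigma(u(Z_r),Z_r)\,dW_r+\int_s^t b(u(Z_r),Z_r)\,dr. \tag{1}$$

The two further conditions on $a$ in [12] serve only to specify this family, and we make no other use of them.

Let $D_A=C_b^{1,2}(E)$ be the space of functions $v$ for which $v,\partial_tv,\partial_iv,\partial_{ij}v$ are bounded and continuous. Fix a discount rate $\alpha>0$ and put

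$$B^\gamma v=\partial_tv+\frac12\sum_{i,j}a_{ij}(\gamma,\cdot)\partial_{ij}v+\sum_i b_i(\gamma,\cdot)\partial_iv-\alpha v,\qquad B^uv(z)=B^{u(z)}v(z).$$

For a Markov time $\tau$ with values in $[s,\infty]$ and a bounded Borel function $g$, write

$$R^u_\tau g(z)=E^{u,z}\Big[\int_s^\tau e^{-\alpha(r-s)}g(Z_r)\,dr\Big].$$

Let $\eta_\rho$ be the first exit time of $Z$ from the cylinder $\Pi_\rho(z)=[s,s+\rho^2)\times\{y:|y-x|<\rho\}$. Krylov's estimate states that for every $\rho_0>0$ there is a constant $N$, independent of $u,z,g$, such that

$$R^u_{\eta_\rho}|g|(z)\le N\rho^2\Big(\frac1{|\Pi_\rho(z)|}\int_{\Pi_\rho(z)}|g|^{d+1}\Big)^{1/(d+1)}\qquad(0<\rho\le\rho_0). \tag{2}$$

This is Theorem 2.2.4 of [5] on the unit cylinder, applied to $\rho^{-1}(X_{s+\rho^2t}-x)$. Since $\eta_\rho\to\infty$ as $\rho\to\infty$, the process almost surely spends zero time in any given null set. We may therefore apply $R^u_\tau$ to inequalities which hold only a.e.

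The first lemma is a simple variant of the limit theorems in [5, Section 2.4].

LEMMA 1. *Let $u\in U$ and let $g$ be bounded and Borel. Then for a.e. $z$,*

$$R^u_{\eta_\rho}g(z)\big/R^u_{\eta_\rho}1(z)\to g(z)\qquad(\rho\to0).$$

PROOF. Let $\rho\le1$. The process $(t-s)+|X_t-x|^2$ starts at $0$ and is at least $\rho^2$ at time $\eta_\rho$. Until that time its drift is bounded by a constant $N_1$ independent of $\rho$. Itô's formula gives

$$\rho^2\le N_1E^{u,z}[\eta_\rho-s]\le N_1e^{\alpha}R^u_{\eta_\rho}1(z).$$

By Lebesgue's differentiation theorem for parabolic cylinders, the mean of $|g-g(z)|^{d+1}$ over $\Pi_\rho(z)$ tends to $0$ for a.e. $z$. At such a point (2) gives $R^u_{\eta_\rho}g(z)-g(z)R^u_{\eta_\rho}1(z)=o(\rho^2)$. Divide by $R^u_{\eta_\rho}1(z)$. ∎

## 2. Optimal Stopping Problems

Fix bounded Borel functions $f$ and $C$ on $E$, the terminal and the running reward. Define

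$$S^u_\tau g(z)=E^{u,z}\big[e^{-\alpha(\tau-s)}g(Z_\tau)\big]+R^u_\tau C(z),\qquad V^u=\sup_\tau S^u_\tau f,\qquad V^*=\sup_{u\in U}V^u,$$

where the terminal term is $0$ on $\{\tau=\infty\}$. We call $V^*$ the optimal reward function, and we call $u$ optimal if $V^u=V^*$. Taking $\tau=s$ shows that $V^u\ge f$.

Itô's formula yields

$$S^u_\tau v=v+R^u_\tau(B^uv+C)\qquad(v\in D_A). \tag{3}$$

We also use the supermedian property of an optimal stopping value:

$$S^u_\tau V^u\le V^u\qquad\text{for every Markov time }\tau. \tag{4}$$

It expresses the fact that one may wait until $\tau$ and then stop almost optimally. See Shiryayev [10], and, for merely Borel rewards, Mertens [7] and El Karoui, Lepeltier and Millet [1].

Let $\bar f$ be the smallest upper semicontinuous majorant of $f$. If $v$ is continuous and $v\ge f$, then $v\ge\bar f$ and the set $\{v>\bar f\}$ is open. The free boundary problem for a control $u$ is

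$$v\ge f\ \text{ on }E,\qquad B^uv+C\le0\ \text{ a.e. on }E,\qquad B^uv+C=0\ \text{ a.e. on }\{v>\bar f\}. \tag{5}$$

The next lemma is the usual characterization of $V^u$ and corresponds to Lemma 4 of [12]. We prove it in full.

LEMMA 2. *Let $u$ be a control with $V^u\in D_A$. Then $V^u$ is the unique solution of* (5) *in $D_A$.*

PROOF. Let $v\in D_A$ solve (5). By (3), $S^u_\tau f\le S^u_\tau v\le v$ for all $\tau$, so $V^u\le v$. Now let $\tau$ be the first exit time from the open set $\{v>\bar f\}$. Outside this set $v=\bar f\le V^u$. Hence (3) and (4) give

$$v=S^u_\tau v\le S^u_\tau V^u\le V^u. \tag{6}$$

Thus $v=V^u$.

Conversely, put $v=V^u$ and $g=B^uv+C$. By (3) and (4), $R^u_{\eta_\rho}g\le0$, so Lemma 1 gives $g\le0$ a.e.

Let $v(z)>\bar f(z)$. Since $v-\bar f$ is lower semicontinuous, for all small $\rho$ we have $v-f\ge\rho^2\sup|g|$ on $\Pi_\rho(z)$. For every $\tau$, (3) then gives

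$$v(z)-S^u_\tau f(z)=E^{u,z}\Big[e^{-\alpha(\tau-s)}(v-f)(Z_\tau)+\int_s^\tau e^{-\alpha(r-s)}|g(Z_r)|\,dr\Big]\ge R^u_{\eta_\rho}|g|(z).$$

Indeed, the first term in the brackets is nonnegative, and on $\{\tau<\eta_\rho\}$ it dominates the missing integral from $\tau$ to $\eta_\rho$. The infimum of the left side over $\tau$ is $0$. So $R^u_{\eta_\rho}|g|(z)=0$ for all small $\rho$, and Lemma 1 gives $g=0$ a.e. on $\{v>\bar f\}$. ∎

## 3. The Value Iteration

The standing hypothesis of [12] is the following.

ASSUMPTION (I). $V^u\in D_A$ for every $u\in U$.

The iteration starts from any $u^1\in U$ and alternates two steps.

*Step (1.n).* Take a solution $V^n\in D_A$ of (5) for the control $u^n$.

*Step (2.n).* If $\sup_{\gamma}B^\gamma V^n+C\le0$ everywhere, stop. Otherwise take $u^{n+1}\in U$ with $B^{u^{n+1}}V^n=\sup_\gamma B^\gamma V^n$.

In [12], Step (1.n) asks for the equality in (5) on the possibly larger set $\{V^n>f\}$. Every sequence of iterates in that sense is therefore one in ours. We write $V$ for $\lim_nV^n$, or for the last iterate if the procedure stops. Theorem 1 of [12] asserts that $V=V^*$ under (I) and the following hypothesis.

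ASSUMPTION (II). On each compact $K\subset E$, the functions $\partial_tV^n$ and $\partial_{ij}V^n$ are bounded uniformly in $n$. So are the $\partial_iV^n$ on the part of $K$ where $b(\gamma,\cdot)\ne0$ for some $\gamma$.

We now construct the mixing control. Since $C$ need not be continuous, we treat its value as an additional coordinate.

LEMMA 3. *There is a control $\bar u$ with the following property. Let $\Gamma\subset G\times E\times R$ be open, and suppose that $(\bar u(z),z,C(z))\notin\Gamma$ for a.e. $z$. Then for a.e. $z$ we have $(\gamma,z,C(z))\notin\Gamma$ for all $\gamma\in G$.*

PROOF. Take a countable base $\{G_j\times H_j\}_{j\ge1}$ of $G\times(E\times R)$ consisting of products of nonempty open sets, and pick $\gamma_j\in G_j$. Put

$$L_j=\{z:(z,C(z))\in H_j\},\qquad J=\{j:|L_j|>0\}.$$

For $j\in J$, in increasing order, choose Borel sets $F_j\subset L_j$ of finite positive measure, each having at most one third of the measure of its predecessor. The sets

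$$F_j'=F_j\setminus\bigcup_{i\in J,\ i>j}F_i\qquad(j\in J)$$

are disjoint, and $|F'_j|\ge|F_j|/2>0$. Let $\bar u=\gamma_j$ on $F_j'$, and let $\bar u=\gamma_1$ outside these sets.

Let $\Gamma$ be as in the statement. If $G_j\times H_j\subset\Gamma$, then $L_j$ is null, for otherwise $(\bar u(z),z,C(z))\in\Gamma$ throughout $F'_j$. These countably many null sets cover all $z$ such that $(\gamma,z,C(z))\in\Gamma$ for some $\gamma$. ∎

THEOREM 1. *Under Assumption* (I), *$V^u=V^*$ for every $u\in U$. Consequently $V^n=V^*$ for every $n$, and $V$ is the optimal reward function.*

PROOF. Put $v=V^{\bar u}$, so that $v\in D_A$ and $v\ge f$. The map $(\gamma,z)\mapsto B^\gamma v(z)$ is continuous, and hence

$$\Gamma=\{(\gamma,z,c):B^\gamma v(z)+c>0\}\cup\{(\gamma,z,c):v(z)>\bar f(z),\ B^\gamma v(z)+c<0\}$$

is open. The function $v$ solves (5) for a control $u$ exactly when $(u(z),z,C(z))\notin\Gamma$ for a.e. $z$. This holds for $\bar u$ by Lemma 2, and therefore for every $u$ by Lemma 3.

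The uniqueness in Lemma 2 now gives $V^u=v$ for all $u$, so $v=V^*$. It also gives $V^n=V^{u^n}=V^*$ for all $n$. ∎

REMARK. For upper semicontinuous $f$, the two forms of Step (1.n) coincide. For general $f$, ours is always solvable under (I) by Lemma 2, while the original form need not be. For example, let $C=0$, and let $f(t,x)$ be $1$ for rational $t$ and $0$ otherwise. Then $V^u\equiv1$, the set $\{V^u>f\}$ has full measure, and $B^uV^u+C=-\alpha$.

## 4. Bellman's Equation

The preceding proof also gives Bellman's equation, with no separate smoothness hypothesis on $V$.

COROLLARY 1. *Under Assumption* (I), *we have $V\in D_A$ and $V\ge f$, and for a.e. $z$ the following hold:*

(i) $\sup_\gamma B^\gamma V(z)+C(z)\le0$.

(ii) *If $V(z)>\bar f(z)$, then $B^\gamma V(z)+C(z)=0$ for every $\gamma\in G$.*

*If $C$ is continuous,* (i) *and* (ii) *hold for every $z$. If $f$ is upper semicontinuous, then $\tau^*=\inf\{t\ge s:V(Z_t)=f(Z_t)\}$ satisfies $S^u_{\tau^*}f=V^*$ for every control $u$.*

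PROOF. We have $V=V^{\bar u}$, and (i) and (ii) restate the conclusion of Lemma 3 for the set $\Gamma$ above. If $C$ is continuous, so is each $B^\gamma V+C$, and the relations extend to all points of the open sets concerned. If $f=\bar f$, the first equality in (6) reads $V=S^u_{\tau^*}V=S^u_{\tau^*}f$. ∎

Neither proviso can simply be dropped. Changing $C$ at one point changes no $V^u$, and in the example of the Remark there is no optimal Markov time when $s$ is irrational.

## 5. A Weaker Smoothness Assumption

By Theorem 1, Assumption (I) leaves the iteration nothing to improve. It is natural to ask whether convergence persists when smoothness is required only along the iteration. We show that it does, by adapting the method of Miao [8] to stopping. Nothing in this section is needed for Theorem 1.

We quote one further result, which is Theorem 1.2 of Krylov [6] after rescaling. Let $Q=(s,s+2\rho^2)\times\{|y-x|<\rho\}\subset E$ and $Q^+=Q\cap\{t>s+\rho^2\}$. If $w\in D_A$, $w\ge0$ and $B^uw\le0$ a.e. on $Q$, then

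$$\big|Q^+\cap\{-B^uw\ge\lambda\}\big|\le N\big(w(s,x)/\lambda\big)^\theta\qquad(\lambda>0), \tag{7}$$

where $N$ and $\theta>0$ do not depend on $u$, $w$ or $\lambda$.

THEOREM 2. *Suppose that $V^{u^n}\in D_A$ for each control $u^n$ of the iteration, and that Assumption* (II) *holds. Then $V=V^*$.*

PROOF. Lemma 2 gives $V^n=V^{u^n}\le V^*$, and these functions are uniformly bounded. Put $h_n=\sup_\gamma B^\gamma V^n+C$. If the iteration stops at $n$, then $h_n\le0$, and (3) gives $V^u\le V^n$ for all $u$. So suppose that it does not stop.

On $D_n=\{V^n>\bar f\}$ we have $B^{u^{n+1}}V^n+C=h_n\ge0$ a.e. With $\tau$ the first exit time from $D_n$, we obtain as in (6)

$$V^n\le S^{u^{n+1}}_\tau V^n\le S^{u^{n+1}}_\tau V^{n+1}\le V^{n+1}.$$

Thus $V$ exists, the open sets $D_n$ increase, and $w_n=V^{n+1}-V^n\ge0$ tends to $0$ pointwise. By (5) for $V^{n+1}$,

$$h_n\le-B^{u^{n+1}}w_n\qquad\text{a.e. on }E. \tag{8}$$

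At a point outside $D=\bigcup_mD_m$ all the iterates equal $\bar f$, so $w_n$ attains its minimum $0$ and $B^{u^{n+1}}w_n\ge0$. By (8), $h_n\le0$ a.e. outside $D$.

If $Q\subset D_m$ and $n\ge m$, then $0\le h_n\le-B^{u^{n+1}}w_n$ a.e. on $Q$. By (7), $h_n\to0$ in measure on $Q^+$. Countably many such sets $Q^+$ cover $D\cap\{t>0\}$, and (II) bounds $h_n$ on compact sets uniformly in $n$. Therefore the positive parts $h_n^+$ tend to $0$ in $L^{d+1}$ on every bounded set.

Now fix $u,z,\tau$ and $\rho$. By (3) and (2),

$$S^u_{\tau\wedge\eta_\rho}f(z)\le S^u_{\tau\wedge\eta_\rho}V^n(z)\le V^n(z)+R^u_{\eta_\rho}h_n^+(z)\to V(z)\qquad(n\to\infty).$$

Letting $\rho\to\infty$ gives $S^u_\tau f(z)\le V(z)$ by bounded convergence. Hence $V^*\le V$. ∎
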